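# Gated Structure of Nonlinear Retrofit Controllers with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear output-rectifying retrofit controller is a rectifier in series with an internal controller, and so discards whatever the unmeasured interaction could have produced. This note asks whether that structure comes from the retrofit requirement or from linearity. We treat a stable linear subsystem that is left-invertible from the control input to the outflowing interaction, and time-invariant, globally Lipschitz Youla parameters with exponentially fading memory. The series structure is shown to be necessary and sufficient for a finite *incremental* gain in every admissible linear environment. For a finite gain, the necessary and sufficient structure is a *gate*: an arbitrary Youla parameter reads the whole measurement, and its output is saturated at $c$ times a fading norm of the rectified output. Suppose that the sensors are linearly independent, the rectified output has dimension $q\ge1$, and the initial state is standard Gaussian. Then a gate with sufficiently long memory matches, up to $O(c^{-q})$, the expected quadratic cost of any linear controller in an environment that this controller stabilizes. In the other admissible environments, the guaranteed gain is proportional to $c$.

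**Index Terms**—Distributed design, fading memory, nonlinear control, retrofit control, Youla parameterization.

## I. Introduction

This note is concerned with adding a local controller to a stable network of which only one subsystem is known. A *retrofit controller* [1], [2] keeps the network stable for every environment with which it was stable before. A linear controller has this property exactly when it leaves the map between the interaction signals unchanged [2].

Sasahara, Ishizaki, and Imura [3] determined the structure of the linear output-rectifying retrofit controllers when the interaction is not measured. The measurement passes through a rectifier, which annihilates the effect of the interaction, and only the rectified output reaches an internal controller. Each interaction channel thus uses up one sensor. In their numerical study, the performance deteriorates as channels are added.

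We ask whether a nonlinear controller must pay the same price. For time-invariant, globally Lipschitz Youla parameters with exponentially fading memory, the answer depends on the notion of stability.

1. Finite-dimensional linear environments already force exact invariance of the interaction map. Finite gain requires invariance in the absence of disturbances, and finite incremental gain requires it under every disturbance (Theorem 1).
2. If the subsystem is left-invertible from the control input to the outflowing interaction, the second condition is equivalent to the series structure of [3]. The first is equivalent to a gate, in which the rectified output limits only the *size* of the input (Theorem 2).
3. With linearly independent sensors and a Gaussian initial state, a single rectified output lets a gate approach the cost of any stabilizing linear controller. The series structure generally cannot do so (Theorem 3).

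Internal controllers that are not linear time-invariant have appeared in sufficient conditions for retrofit control [4]. The necessity results of [2], [3] concern linear controllers. Nonlinear Youla parameterizations for a known plant, including the distinction between finite-gain and incremental stability, are developed in [5]. The idea of restricting the magnitude of the input while leaving its direction free is due to Furieri *et al.* [6]. Under unbounded model error, their magnitude reduces to a feedforward signal computed from the initial state. Here it is generated by feedback, and the structure is proved to be necessary. Converse stability theorems such as [7] use nonlinear test systems and a uniform gain bound. Our test systems are rational, and the gain may depend on them.

Sec. II reviews retrofit control and formulates the problem. Sec. III derives the structures and their performance. Sec. IV gives an example, and Sec. V concludes.

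*Notation:* The real rational transfer matrices are denoted by $\mathcal R$, and the proper stable ones by $\mathcal{RH}_\infty$. A *signal* is a measurable function on $\mathbb R$ that is bounded on every half-line $(-\infty,t]$. It is *one-sided* if it vanishes on one such half-line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_i$ for the $\mathcal L_i$ norm, and
$$[y]_\lambda(t):=\int_{-\infty}^te^{-\lambda(t-\sigma)}|y(\sigma)|\,d\sigma,\qquad \langle y\rangle_\lambda:=|y|+[y]_\lambda .$$
The Fourier transform of $f$ is $\mathcal Ff$, and its support is the *spectrum* of $f$. The $k$th harmonic (Fourier coefficient) of a periodic signal $f$ is $f^{(k)}$. The projection onto the ball of radius $\eta$ about the origin is $\mathrm{sat}_\eta$. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a positive constant.

## II. Brief Review of Retrofit Control

### A. Subsystem and Environment

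The subsystem of interest is
$$G:\quad \dot x=Ax+Lv+Bu,\qquad w=\Gamma x,\qquad y=Cx,$$
where $v\in\mathbb R^m$ and $w$ are the interaction signals, $u$ is the control input, and $y\in\mathbb R^p$ is the measurement. Its transfer matrices $G_{wv},G_{wu},G_{yv},G_{yu}$ are strictly proper. The following is assumed throughout.

**Assumption 1.** The matrix $A$ is Hurwitz.

A proper rational environment $v=\overline Gw$ is *admissible* if its interconnection with $G$ is internally stable. Its Youla parameter $\overline Q:=\overline G(I-G_{wv}\overline G)^{-1}$ then ranges over all of $\mathcal{RH}_\infty$. The controller sees
$$y=G_{\rm pre}u+d,\qquad G_{\rm pre}=G_{yu}+G_{yv}\overline QG_{wu}.$$
Here the one-sided signal $d$ is the measurement that initial states, disturbances, and noise would produce with $u=0$.

### B. Linear Controllers and the Rectifier

A linear controller $K$ with Youla parameter $Q\in\mathcal{RH}_\infty$ for $G_{yu}$ is a retrofit controller if and only if $G_{wu}QG_{yv}=0$ [2]. It is *output-rectifying* if $QG_{yv}=0$, and it then has the form $K=\hat KR$ with a rectifier $R$ [3].

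We use a stable rectifier. By the Hermite form over the principal ideal domain $\mathcal{RH}_\infty$ [8], there are $R,S,X,Y\in\mathcal{RH}_\infty$ such that
$$\begin{bmatrix}R\\ S\end{bmatrix}^{-1}=\begin{bmatrix}X&Y\end{bmatrix},\qquad RG_{yv}=0, \tag{1}$$
and $SG_{yv}$ is right-invertible in $\mathcal R$. The number of rows of $R$,
$$q:=p-\operatorname{rank}G_{yv},$$
counts the redundant sensors. In the minimum-phase case of [3], the rectifier constructed there is a valid choice of $R$. Such filters are also known as residual generators [9].

### C. Nonlinear Controllers

Let $\mathcal N$ be the set of time-invariant operators $Q$ on signals such that $Q(0)=0$ and, for some $\ell,\lambda>0$,
$$|Q(y)-Q(y')|\le\ell\,\langle y-y'\rangle_\lambda \tag{2}$$
at all times and for all $y,y'$. This is a Lipschitz form of fading memory [10]. The set $\mathcal N$ contains $\mathcal{RH}_\infty$, is closed under sums and compositions, and consists of operators with finite incremental $\mathcal L_2$ gain.

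We consider the controllers
$$u=Q(\check y),\qquad \check y:=y-G^0_{\rm pre}u,\qquad Q\in\mathcal N, \tag{3}$$
where $G^0_{\rm pre}:=G_{yu}+G_{yv}\overline Q_0G_{wu}$. The matrix $\overline Q_0\in\mathcal{RH}_\infty$ is the designer's guess of the environment, and $\overline Q_0=0$ gives the setting of Sec. II-B. The closed loop is
$$u=Q(\check y),\qquad \check y=Pu+d,\qquad P:=G_{yv}WG_{wu}, \tag{4}$$
where $W:=\overline Q-\overline Q_0$ ranges over $\mathcal{RH}_\infty$. Since $P$ is strictly proper, Picard iteration gives a unique one-sided solution for each one-sided $d$.

**Definition 1.** The controller (3) is a *retrofit controller* if, for each admissible environment, there is $\gamma$ such that $\|u\|_2\le\gamma\|d\|_2$ for all one-sided $d$. It is an *incremental retrofit controller* if, for each admissible environment, there is $\gamma$ such that $\|u-u'\|_2\le\gamma\|d-d'\|_2$ for all one-sided $d,d'$.

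Bounding $u$ suffices, because every other network signal differs from its uncontrolled value by a stable linear function of $u$. For linear $Q$, both notions reduce to that of [2].

### D. Objective of This Note

Our aim is to parameterize both classes in Definition 1 and to compare the performance they can attain.

## III. Parameterization of Nonlinear Retrofit Controllers without Interaction Measurement

### A. Basic Idea: Gate

The rectified output $\hat y:=R\check y$ equals $Rd$ by (1) and (4), so feedback does not affect it. The series structure uses this fact by computing the input from $\hat y$:
$$Q(\check y)=\hat Q(R\check y),\qquad \hat Q\in\mathcal N. \tag{5}$$
Since $R\check y=Ry-RG_{yu}u$, this is the structure $K=\hat KR$ with a nonlinear $\hat K$.

To bound the input, however, it is enough that $\hat y$ determines its size. This suggests the *gate*
$$Q(\check y)=\mathrm{sat}_\eta\big(Q_0(\check y)\big),\qquad \eta:=c\,\langle R\check y\rangle_\mu, \tag{6}$$
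with free parameters $Q_0\in\mathcal N$ and $c,\mu>0$. Computing $\eta$ from $\hat y$ takes one scalar state. The operator (6) belongs to $\mathcal N$, because
$$|\mathrm{sat}_\eta(z)-\mathrm{sat}_{\eta'}(z')|\le|z-z'|+|\eta-\eta'|.$$

The difficulty lies in proving that nothing else is possible. A nonlinear controller may respond only to special waveforms, and at frequencies absent from them, whereas a linear environment cannot create new frequencies. We must therefore find a periodic input whose response contains all of its harmonics.

### B. Construction of a Destabilizing Environment

In this subsection, $\Delta$ is a nonzero time-invariant operator from pairs of signals $\chi=(e,n)$, with $e(t)\in\mathbb R^m$, to real scalar signals. We suppose that
$$\Delta(0,n)=0,\qquad |\Delta(\chi)-\Delta(\chi')|\le\ell\,[\chi-\chi']_\lambda \tag{7}$$
for all $n,\chi,\chi'$. Time invariance and (7) imply that the outputs are continuous. For every index $i_0$, (7) also gives
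$$\Big|\Delta\Big(\sum_i\chi_i\Big)-\sum_i\Delta(\chi_i)\Big|\le2\ell\sum_{i\ne i_0}[\chi_i]_\lambda . \tag{8}$$
We apply (8) to well-separated pulses, taking at each time $i_0$ to be the nearest pulse.

By (7), there are continuous, compactly supported $e_\star,n_0$ with $\Delta(e_\star,n_0)\neq0$. For bounded integrable $e$, define
$$\Lambda_\omega(e):=\mathcal F[\Delta(e,n_0)](\omega).$$
This functional is Lipschitz with respect to $\|e\|_1$. A set $\mathcal P$ of signals is called *uniformly decaying* if $\sup_{e\in\mathcal P}|e(t)|$ is bounded and decays faster than every power of $|t|$.

**Lemma 1.** At least one of the following holds.

(a) There is a sinusoid $e$ of positive frequency such that the first harmonic of $\Delta(e,0)$ is nonzero.

(b) There are $\Omega>0$, a uniformly decaying set $\mathcal P$ of continuous real signals with spectra in $[-\Omega,\Omega]$, and a function $H\not\equiv0$, analytic in a strip around the real axis, such that
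$$\sup_{e\in\mathcal P}|\Lambda_\omega(e)|\ge|H(\omega)|,\qquad 0\le\omega\le\Omega. \tag{9}$$

*Proof.* *Case 1: for every $\omega>0$, $\Lambda_\omega(e)$ depends only on $\mathcal Fe(\omega)$.* Choose $\omega>0$ with $\Lambda_\omega(e_\star)\ne0$, and put $T:=2\pi/\omega$. For positive integers $\nu$ and $l$, the signal $\sum_{i=1}^{\nu}e_\star(\cdot-ilT)$ has transform $\nu\mathcal Fe_\star(\omega)$ at $\omega$. Its value under $\Lambda_\omega$ is therefore independent of $l$. Letting $l\to\infty$ in (8) shows that this value is $\nu\mathcal F[\Delta(e_\star,0)](\omega)$. By the case $\nu=1$, it equals $\nu\Lambda_\omega(e_\star)$.

Let $e(t):=(2/T)\operatorname{Re}(\mathcal Fe_\star(\omega)e^{j\omega t})$. Its truncation to $[0,\nu T]$ also has transform $\nu\mathcal Fe_\star(\omega)$ at $\omega$. By (7),
$$\nu\Lambda_\omega(e_\star)=\Lambda_\omega(e1_{[0,\nu T]})=\nu T\,\Delta(e,0)^{(1)}+O(1)$$
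as $\nu\to\infty$. Hence (a) holds.

*Case 2: otherwise.* There are $\omega_0>0$ and real $e_0,b_0$ with
$$\mathcal Fb_0(\pm\omega_0)=0,\qquad \Lambda_{\omega_0}(e_0+b_0)\ne\Lambda_{\omega_0}(e_0). \tag{10}$$
An integrable function whose transform vanishes on a finite set is an $\mathcal L_1$ limit of functions whose transforms vanish near that set [11, Sec. 2.6]. Schwartz functions with compact spectra are dense in $\mathcal L_1$. We may thus assume that $e_0,b_0$ are Schwartz functions with compact spectra, and that $\mathcal Fb_0$ vanishes near $\pm\omega_0$. Then
$$b_0(\sigma)e^{-j\omega_0\sigma}=\rho_-(\sigma)+\rho_+(\sigma),$$
where $\rho_-$ and $\rho_+$ are Schwartz functions with compact spectra in $(-\infty,0)$ and $(0,\infty)$, respectively. Let $\rho_+^*$ be the complex conjugate of $\rho_+$. Choose $\Omega,\delta>0$ so that the spectra of $e_0,b_0$ lie in $[-\Omega,\Omega]$ and those of $\rho_-,\rho_+^*$ lie in $[-\Omega+\delta,-\delta]$.

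We first define $\mathcal P$. Put $\tau:=\pi/\Omega$. Take a real scalar Schwartz function $\beta$ with spectrum in $[-\Omega,\Omega]$ and with $\mathcal F\beta=1$ on $[-\Omega+\delta,\Omega-\delta]$. For $\varepsilon>0$, let $b_1,b_2,\dots$ enumerate the products of the canonical basis vectors of $\mathbb R^m$ with the functions
$$\varepsilon(1+i^2)\big(|\rho_-(i\tau)|+|\rho_+(i\tau)|\big)\,\beta(\cdot-i\tau),\qquad i\in\mathbb Z.$$
Let $\mathcal P$ consist of the signals $e_\xi:=e_0+\sum_{l\ge0}\xi_lb_l$ with all $\xi_l\in[0,1]$. This set is uniformly decaying and has the required spectra.

For $\rho\in\{\rho_-,\rho_+^*\}$ and $\omega\in[0,\Omega]$, the spectrum of $f(\sigma):=\rho(\sigma)e^{j\omega\sigma}$ lies in $[-\Omega+\delta,\Omega-\delta]$. The sampling formula $f=\tau\sum_if(i\tau)\beta(\cdot-i\tau)$ therefore gives
$$\rho(\sigma)e^{j\omega\sigma}=\sum_{l\ge1}\gamma_l(\omega)b_l(\sigma),\qquad \sum_{l\ge1}|\gamma_l(\omega)|\le\kappa, \tag{11}$$
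with convergence in $\mathcal L_1$ and with $\kappa$ independent of $\omega$.

Next we form an averaged linearization. Let the $\xi_l$ be independent and uniform on $[0,1]$, and set
$$g_l:=\mathbb E\big[\Delta(e_\xi,n_0)|_{\xi_l=1}-\Delta(e_\xi,n_0)|_{\xi_l=0}\big].$$
By (10), we can fix $\varepsilon$ so small that $\mathcal Fg_0(\omega_0)\neq0$.

For fixed $t$, average $\Delta(e_\xi,n_0)(t)$ over all but finitely many $\xi_l$. The result is Lipschitz in the remaining variables and hence differentiable almost everywhere. Its $l$th partial derivative has mean $g_l(t)$. Bounding its directional derivatives by (7), we obtain, for every finite real sequence $(\varphi_l)$,
$$\Big|\sum_l\varphi_lg_l(t)\Big|\le\ell\,\Big[\sum_l\varphi_lb_l\Big]_\lambda(t).$$
Now let the $\varphi_l$ be bounded measurable functions of $t$. This inequality shows that
$$\sum_l\varphi_l(t)b_l(\sigma)\ \mapsto\ \sum_l\int\varphi_l(t)g_l(t)\,dt$$
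is a well-defined functional of norm at most $\ell$ on a subspace of $\mathcal L_1(\{\sigma<t\},e^{-\lambda(t-\sigma)}d\sigma\,dt)$. By the Hahn–Banach theorem, there is a real row-vector kernel $\Psi$, supported in $\{\sigma<t\}$, such that almost everywhere
$$|\Psi(t,\sigma)|\le\ell e^{-\lambda(t-\sigma)},\qquad g_l(t)=\int\Psi(t,\sigma)b_l(\sigma)\,d\sigma .$$

Finally, define
$$H_\rho(\omega):=\iint\Psi(t,\sigma)\rho(\sigma)e^{-j\omega(t-\sigma)}\,d\sigma\,dt,$$
which is analytic for $|\operatorname{Im}\omega|<\lambda$. We have
$$H_{\rho_-}(\omega_0)+H_{\rho_+}(\omega_0)=\mathcal Fg_0(\omega_0)\ne0,$$
and $H_{\rho_+^*}(\omega)=H_{\rho_+}(-\omega)^*$ for real $\omega$. Thus $H_\rho\not\equiv0$ for some $\rho\in\{\rho_-,\rho_+^*\}$. For $\omega\in[0,\Omega]$, (11) yields
$$|H_\rho(\omega)|=\Big|\sum_l\gamma_l(\omega)\mathcal Fg_l(\omega)\Big|\le2\kappa\sup_{e\in\mathcal P}|\Lambda_\omega(e)|.$$
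Hence (b) holds with $H:=H_\rho/(2\kappa)$. ∎

In (9), different frequencies may require different pulses. The next lemma combines them into one periodic signal.

**Lemma 2.** There are $T>0$, $N\ge1$, a real $T$-periodic trigonometric polynomial $e_\circ$ of degree at most $N$, and a continuous $T$-periodic signal $n$ such that $\Delta(e_\circ,n)^{(k)}\ne0$ for $k=1,\dots,N$.

*Proof.* In case (a) of Lemma 1, take $N=1$ and $n=0$. Consider case (b). All constants below are independent of $T$.

Let $Z$ consist of $0$ and the zeros of $H$ in $[0,\Omega]$. This set is finite, and $|H(\omega)|\gtrsim\operatorname{dist}(\omega,Z)^r$ on $[0,\Omega]$ for some integer $r\ge1$. Put $\omega_k:=2\pi k/T$ and $N:=\lfloor\Omega T/2\pi\rfloor$. For each positive $z\in Z$, the periods $T$ with $\operatorname{dist}(zT,2\pi\mathbb Z)<1/|Z|$ have density $1/(\pi|Z|)$. There are therefore arbitrarily large $T$ such that $\operatorname{dist}(\omega_k,Z)\ge1/(|Z|T)$ for all $k\ge1$. We use only such $T$.

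Put $\alpha:=1/(r+1)$. We claim that there are $e_1,\dots,e_\nu\in\mathcal P$ with
$$\nu\lesssim T^{1-\alpha},\qquad \max_i|\Lambda_{\omega_k}(e_i)|\gtrsim T^{-r}\quad(1\le k\le N). \tag{12}$$
Only $O(T^{1-\alpha})$ of the $\omega_k$ lie within $T^{-\alpha}$ of $Z$, and (9) supplies one pulse for each of them. At any other $\omega_k$, some pulse satisfies $|\Lambda_{\omega_k}|\gtrsim T^{-\alpha r}$. By uniform decay, $\Lambda_\omega(e)$ is Lipschitz in $\omega$, uniformly over $\mathcal P$. That pulse thus serves a frequency interval of length $\gtrsim T^{-\alpha r}$. Since $\alpha r=1-\alpha$, the claim follows.

Let $t_i:=iT/\nu+\theta_i$, with $\theta_i$ independent and uniform on $[0,1]$, and put
$$\Sigma_k:=\sum_{i=1}^\nu\Lambda_{\omega_k}(e_i)e^{-j\omega_kt_i}.$$
Fix $k$, take the maximizing index $i$ in (12), and condition on the other shifts. The event $|\Sigma_k|<T^{-r-3}$ confines $\omega_k\theta_i$ to an arc of length $O(T^{-3})$ modulo $2\pi$. Because $2\pi/T\le\omega_k\le\Omega$, its probability is $O(T^{-2})$. As $N=O(T)$, for large $T$ some choice of shifts gives $|\Sigma_k|\ge T^{-r-3}$ for $k=1,\dots,N$.

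With these shifts, define
$$(e_\circ,n):=\sum_{i=1}^\nu\sum_{l\in\mathbb Z}(e_i,n_0)(\cdot-t_i-lT).$$
The harmonics of $e_\circ$ vanish for $|k|>N$, because the spectra of the $e_i$ lie in $[-\Omega,\Omega]$. Adjacent pulses are $\gtrsim T^\alpha$ apart. By (8) and uniform decay, $T\Delta(e_\circ,n)^{(k)}-\Sigma_k$ decays faster than every power of $T$, uniformly in $k$. A sufficiently large $T$ therefore works. ∎

We now close the loop by a fixed-point argument of the kind used to justify harmonic balance [12].

**Lemma 3.** There are $W_1\in\mathcal{RH}_\infty$ and continuous signals $e,n$ with a common period such that
$$e=W_1\Delta(e,n),\qquad \Delta(e,n)\ne0.$$

*Proof.* The operator $(e,n)\mapsto\Delta(\frac s{s+1}e,n)$ satisfies (7) with other constants. It is nonzero, because the filter maps $e_\star+\int_{-\infty}^{\,\cdot}e_\star$ to $e_\star$. The claim for this operator implies the claim for $\Delta$, by absorbing the filter into $W_1$. We may thus assume that adding a constant to $e$ has no effect, and that $e_\circ$ in Lemma 2 has zero mean.

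Write $a_e:=\Delta(e,n)$ and $\omega_k:=2\pi k/T$. In the space of continuous $T$-periodic signals, take a closed ball $\mathcal B$ around $e_\circ$ on which $|a_e^{(k)}|$ is bounded away from zero for $1\le|k|\le N$. For $e\in\mathcal B$ and $\varepsilon>0$, set
$$W_e(s):=\sum_{1\le|k|\le N}\frac{e_\circ^{(k)}}{a_e^{(k)}}\cdot\frac{\varepsilon}{s+\varepsilon-j\omega_k}.$$
This transfer matrix is real, stable, and strictly proper.

The $k$th term maps the $k$th harmonic of $a_e$ to that of $e_\circ$. Its gain at any other $\omega_i$ is $O(\varepsilon/|i-k|)$. The Cauchy–Schwarz inequality and Parseval's identity give $\|W_ea_e-e_\circ\|_\infty=O(\varepsilon)$ uniformly on $\mathcal B$. For small $\varepsilon$, the continuous map $e\mapsto W_ea_e$ thus sends $\mathcal B$ into itself. Its image has uniformly bounded derivatives and is relatively compact. Schauder's theorem gives a fixed point $e$, and we take $W_1:=W_e$. ∎

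### C. Characterization of Controller Structure

Lemma 3 yields the following extension of the condition $G_{wu}QG_{yv}=0$.

**Theorem 1.** Let Assumption 1 hold, and let $Q\in\mathcal N$.

(i) The controller (3) is a retrofit controller if and only if
$$G_{wu}Q(G_{yv}v)=0\quad\text{for all signals }v. \tag{13}$$

(ii) It is an incremental retrofit controller if and only if
$$G_{wu}Q(n+G_{yv}v)=G_{wu}Q(n)\quad\text{for all signals }n,v. \tag{14}$$

If (13) fails, then in some admissible environment an exponentially decaying $d$ makes $u$ converge to a nonzero periodic signal.

*Proof.* For sufficiency, put $a:=G_{wu}u$, so that $u=Q(G_{yv}Wa+d)$. Under (13),
$$a=G_{wu}\big[Q(G_{yv}Wa+d)-Q(G_{yv}Wa)\big].$$
Hence $\|a\|_2\lesssim\|d\|_2$, and then $\|u\|_2\lesssim\|d\|_2$. Under (14), $a=G_{wu}Q(d)$, so the map $d\mapsto u$ belongs to $\mathcal N$.

Suppose that (14) fails. For some real row vector $h$, the operator
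$$\Delta(e,n):=hG_{wu}\big[Q(n+G_{yv}e)-Q(n)\big]$$
is nonzero. It satisfies (7), because $G_{wu}$ is strictly proper. Take $W_1,e,n$ from Lemma 3, and choose the admissible environment with $W=W_1h$. The periodic signals $\check y:=n+G_{yv}e$ and $\check y':=n$ satisfy
$$\check y-PQ(\check y)=\check y'-PQ(\check y'),\qquad Q(\check y)\ne Q(\check y').$$
Let $\check y_+$ and $\check y_+'$ be their truncations to $t\ge0$. They solve (4) for the one-sided inputs
$$d:=\check y_+-PQ(\check y_+),\qquad d':=\check y'_+-PQ(\check y'_+).$$
By (2), the effect of the truncation decays exponentially. Thus $d-d'$ decays exponentially, while $u-u'$ converges to a nonzero continuous periodic signal. The incremental gain is therefore infinite.

If (13) fails, apply the same argument with $\Delta(e,n):=hG_{wu}Q(G_{yv}e)$, $\check y:=G_{yv}e$, and $\check y':=0$. Then $d'=0$ and $u'=0$, which proves the remaining claims. ∎

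To turn these conditions into structures, we use the following assumption. Under it, every linear retrofit controller is output-rectifying.

**Assumption 2.** The transfer matrix $G_{wu}$ is left-invertible in $\mathcal R$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $Q\in\mathcal N$.

(i) The controller (3) is a retrofit controller if and only if $Q$ is a gate (6) for some $Q_0\in\mathcal N$ and $c,\mu>0$.

(ii) It is an incremental retrofit controller if and only if $Q$ has the series structure (5).

In particular, if $q=0$, then $Q=0$ is the only retrofit controller in $\mathcal N$.

*Proof.* Because $RG_{yv}=0$, (6) implies (13), and (5) implies (14). This direction does not use Assumption 2.

For necessity, recall that the one-sided distributions form a vector space over the field of rational functions, acting by causal convolution. This has two consequences.

- The matrix $G_{wu}$ is injective on continuous one-sided signals.
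- Every smooth one-sided $\zeta$ equals $SG_{yv}v$ for some smooth one-sided $v$, and then $Y\zeta=G_{yv}v$ by (1).

Suppose that (14) holds. For smooth one-sided $n$ and $\zeta$, the signal $Q(n+Y\zeta)-Q(n)$ is one-sided and is annihilated by $G_{wu}$. It is continuous by time invariance and (2). Hence
$$Q(n+Y\zeta)=Q(n). \tag{15}$$
For any fixed $t$ and $\mu>0$, smooth one-sided signals are dense among all signals in the seminorm $\langle\cdot\rangle_\mu(t)$. Thus (15) extends to all $n$ and $\zeta$. Since $\check y=XR\check y+YS\check y$, we obtain $Q(\check y)=Q(XR\check y)$, which is (5).

If only (13) holds, the same argument with $n=0$ gives $Q(YS\check y)=0$. For suitable $c,\mu>0$,
$$|Q(\check y)|=|Q(\check y)-Q(YS\check y)|\le\ell\langle XR\check y\rangle_\lambda\le c\langle R\check y\rangle_\mu .$$
Hence (6) holds with $Q_0=Q$. ∎

Without Assumption 2, factor $G_{wu}=G'_{wu}V$ over $\mathcal{RH}_\infty$ with $G'_{wu}$ left-invertible in $\mathcal R$. The same proof gives Theorem 2 with $VQ$ in place of $Q$.

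Gates retain the modularity of retrofit control. Whatever $v$ is, $\hat y$ depends only on the initial state, disturbances, and sensor noise of $G$. If several subsystems carry gates, each input is thus bounded in terms of its own local disturbances, and the network has finite gain.

Fading memory cannot simply be dropped from Theorem 1. Consider the scalar controller $u=g(r)\check y$, where $r(t)$ is the $\mathcal L_2$ norm of $\check y$ up to time $t$ and $g(r):=\max\{0,\min\{r,2-r\}\}$. The norm of $u$ up to time $t$ is at most $\min\{r,r^2,2\}$. If $4\|P\|_{\mathcal H_\infty}\|d\|_2<1$, the inequality $r\le\|d\|_2+\|P\|_{\mathcal H_\infty}r^2$ and continuity give $r\le2\|d\|_2$. Otherwise $\|u\|_2\le8\|P\|_{\mathcal H_\infty}\|d\|_2$. This controller has finite gain in every environment without rectifying, but it switches off permanently once $r$ reaches $2$.

### D. Attainable Performance

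As in the numerical study of [3], we evaluate the response to an initial disturbance. Let $x(0)=x_0$ be standard Gaussian, and let the environment and the controller start at rest. Other positive definite covariances reduce to this case by a change of coordinates. The cost is $J:=\mathbb E\|z\|_2^2$, where $z$ is any linear function of the network state and $u$.

The rectified output has Laplace transform $R(s)C(sI-A)^{-1}x_0$. Let $\mathcal X$ be the subspace of initial states for which it vanishes, and let $q'$ be its codimension. The subspace $\mathcal X$ contains $\operatorname{im}L$. Write $x_0=x_1+x_2$ with $x_1\in\mathcal X$ and $x_2\perp\mathcal X$.

Fix an admissible environment and a linear controller $K_0$ of the form (3), with parameter $Q_0\in\mathcal{RH}_\infty$, that stabilizes this network. It need not be a retrofit controller. Every proper rational stabilizing controller has this form for $\overline Q_0=\overline Q$. Denote its input by $u_0=u_0[x_0]$, its evaluation output by $z_0$, and its cost by $J_0$.

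**Theorem 3.** Let Assumption 1 hold, let $C$ have full row rank, and let $q\ge1$. Fix a sufficiently small $\mu>0$.

(i) The gate (6) with parameter $Q_0$ is a retrofit controller, and as $c\to\infty$,
$$\mathbb E\|u-u_0\|_2^2=O(c^{-q}),\qquad |J-J_0|=O(c^{-q}).$$

Suppose further that $u_0[x_0]\ne0$ for some $x_0\in\mathcal X$.

(ii) Every gate with parameters $c\ge1$ and $\mu$ satisfies $\mathbb E\|u-u_0\|_2^2\gtrsim c^{-q'}$, uniformly over its internal parameter. If $C=I$, then $q'=q$, so the first estimate in (i) has the optimal order.

(iii) Every controller with the series structure (5) satisfies
$$\mathbb E\|u-u_0\|_2^2\ge\mathbb E\|u_0[x_1]\|_2^2>0.$$

*Proof.* (i) The retrofit property follows from Theorem 1. Let $\tilde u:=Q_0\check y$, and let $\psi:=\tilde u-\mathrm{sat}_\eta(\tilde u)$ be its clipped part. The matrix $F:=(I-Q_0P)^{-1}Q_0P$ is stable and strictly proper, and (4) gives
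$$\tilde u=u_0-F\psi,\qquad u-u_0=-(I+F)\psi. \tag{16}$$
Take $\mu$ so small that $|u_0(t)|\lesssim|x_0|e^{-\mu t}$ and the impulse response of $F$ is $O(e^{-\mu t})$. All constants below are independent of $c$ and $x_0$.

Write $\hat y(t)=M(t)x_0$ for $t\ge0$. By (1), $M(0)=R(\infty)C$ has rank $q$. Choose $t_0>0$ such that $M(t)$ has rank $q$ on $[0,t_0]$. Since $|\psi|\le|\tilde u|$, Gronwall's inequality gives $|\tilde u|\le\kappa_1|x_0|$ on $[0,t_0]$. Put
$$\delta(x_0):=\int_0^{t_0}|\hat y(t)|\,dt.$$
For $t\ge t_0$, we then have
$$\eta(t)\ge c\,\delta(x_0)e^{-\mu t},\qquad \big|u_0-F(\psi1_{[0,t_0]})\big|(t)\le\kappa_2|x_0|e^{-\mu t}.$$

Suppose first that $c\,\delta(x_0)\ge\kappa_2|x_0|$. Setting $\psi=0$ after $t_0$ then solves (16), and by uniqueness this is the solution. Hence $\|u-u_0\|_\infty\lesssim|x_0|$ and
$$\|u-u_0\|_1\lesssim|x_0|\int_0^{t_0}1\{c|M(t)x_0|<\kappa_1|x_0|\}\,dt .$$

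Suppose next that $c\,\delta(x_0)<\kappa_2|x_0|$. By analyticity of $M$, the seminorm $\delta$ has kernel $\mathcal X$. Up to a constant, it therefore dominates every seminorm that vanishes on $\mathcal X$. Since $|u|\le c\langle\hat y\rangle_\mu$, this gives
$$\|u-u_0\|_1+\|u-u_0\|_\infty\lesssim|x_0|,\qquad c|M(0)x_0|\lesssim|x_0|.$$

The direction of $x_0$ is uniform on the sphere and independent of $|x_0|$. For $t\in[0,t_0]$, an event of the form $c|M(t)x_0|\lesssim|x_0|$ places this direction within $O(1/c)$ of a subspace of codimension $q$. Its probability is $O(c^{-q})$, uniformly in $t$. Combining the two cases,
$$\|u-u_0\|_\infty\lesssim|x_0|,\qquad \mathbb E\big[|x_0|\,\|u-u_0\|_1\big]=O(c^{-q}).$$
These bounds prove the first estimate. The second follows because $z-z_0$ is a stable linear function of $u-u_0$, so that
$$\big|\|z\|_2^2-\|z_0\|_2^2\big|\le\|z-z_0\|_1\|z+z_0\|_\infty\lesssim|x_0|\,\|u-u_0\|_1 .$$

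(ii) Every such gate satisfies $\|u\|_2\lesssim c|x_2|$. The event $\|u_0[x_1]\|_2\ge1$ has positive probability. The independent event $|x_2|\le\kappa_3/c$ has probability $\gtrsim c^{-q'}$. For small $\kappa_3>0$, the two together imply $\|u-u_0\|_2\ge1/2$.

The kernel of $R$ over $\mathcal R$ is the column space of $G_{yv}$. If $C=I$, it follows that $\mathcal X=\operatorname{im}L$, and so $q'=q$.

(iii) Under (5), $u$ is a function of $x_2$. The signal $u_0[x_1]$ has zero mean and is independent of $x_2$. Hence
$$\mathbb E\|u-u_0\|_2^2=\mathbb E\|u-u_0[x_2]\|_2^2+\mathbb E\|u_0[x_1]\|_2^2. \qquad ∎$$

### E. Summary on Parameterization

Under Assumptions 1 and 2, no retrofit controller in $\mathcal N$ reacts to an initial state lying exactly in $\mathcal X$. The series structure also ignores the $\mathcal X$-component of every other initial state. A gate can act on that component whenever a detectable component accompanies it. This leads to the following procedure.

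**Algorithm 1: Gated Retrofit Controller Synthesis**

1. Compute a rectifier $R$ as in (1).
2. Choose a nominal environment, and design $Q_0\in\mathcal{RH}_\infty$ for it without any retrofit constraint.
3. Choose $\mu$ below the anticipated closed-loop decay rate, and choose $c$.
4. Implement (3) with (6).

In every admissible environment, the result satisfies
$$\|u\|_2\le c(1+1/\mu)\|\hat y\|_2.$$
Increasing $c$ weakens this guarantee linearly, while the loss in Theorem 3(i) decreases at least as fast as $c^{-q}$.

## IV. Numerical Example

We use a subsystem for which the costs can be bounded in closed form:
$$\dot x=-x+\begin{bmatrix}I_m\\0\end{bmatrix}v+u,\qquad w=y=x\in\mathbb R^p.$$
Let $p=25$ and $m=15$, so that $q=10$ and $R=[0\ \ I_q]$. We evaluate $J=\mathbb E(\|x\|_2^2+\|u\|_2^2/8)$ in the nominal environment $\overline G=0$.

Without control, $J=p/2$. The optimal controller is $u=-2x$, for which $u_0=-2e^{-3t}x_0$ and $J_0=p/4$. It is not a retrofit controller. To see this, consider the stable environment
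$$v_1=\frac{(s+1)(12-s)}{s^2+s+13}\,w_1,\qquad v_2=\dots=v_m=0.$$
Without control, the first channel has characteristic polynomial $(s+1)^3$. With $u=-2x$, it becomes $s^3+5s^2+5s+27$, which is not Hurwitz.

Under the series structure, the input is independent of the first $m$ initial states. The best such controller, linear or not, has $J=m/2+q/4$.

Now gate the optimal controller with $\mu=1$, which gives $\eta=c(1+t)e^{-t}|x_2|$. Then $u=\vartheta(t)u_0$ with $0\le\vartheta\le1$, and $\vartheta\equiv1$ whenever $c|x_2|\ge2|x_0|$. Since $u_0$ is optimal, the excess cost for a given $x_0$ is
$$\Big\|\tfrac1{s+1}(u-u_0)\Big\|_2^2+\tfrac18\|u-u_0\|_2^2.$$
The impulse response of $1/(s+1)$ is positive, so this is at most its value at $\vartheta\equiv0$, namely $|x_0|^2/4$. The ratio $|x_2|^2/|x_0|^2$ is independent of $|x_0|$ and has the beta distribution with parameters $(5,7.5)$. Its distribution function at $\theta$ is at most $610\,\theta^5$. Therefore
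$$J\le\frac p4\Big(1+610\,(4/c^2)^5\Big).$$

| Controller | Retrofit | Cost $J$ |
|---|---|---|
| None | yes | $12.5$ |
| Best series structure | yes | $10$ |
| Gate with $c=8$ | yes | less than $6.254$ |
| Unconstrained optimum | no | $6.25$ |

The series structure forgoes 60% of the attainable improvement, whereas the gate forgoes less than 0.06%.

## V. Conclusion

For a stable subsystem with left-invertible $G_{wu}$, we have parameterized all retrofit controllers whose Youla parameter is time-invariant and globally Lipschitz with exponentially fading memory. The series structure of [3] corresponds exactly to incremental stability, and the gate corresponds exactly to finite-gain stability. With linearly independent sensors and a Gaussian initial state, one redundant sensor makes the performance loss relative to any stabilizing linear controller arbitrarily small. Two questions remain open: the exact rate in Theorem 3 when $q'>q$, and the effect of errors in the subsystem model.
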